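# On the Logarithmic Cost of Depth in Predictive Coding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) updates weights locally after relaxing the activities to a minimum of an energy. In residual networks of width $N$ and depth $L$, PC is known to approach backpropagation (BP) when $N\gg L$. However, its relaxation has condition number $\kappa$ of order $L^2$ and needs at least $L$ steps. We show that both costs become polylogarithmic when errors and activity updates are filtered along depth by a fixed half-order integrator. The weight rule remains Hebbian. For nonlinear residual networks with a stable forward pass, the filter gives $\kappa=O(\log^2L)$, and inference recovers the BP gradient in polylogarithmically many layer-parallel steps at polylogarithmic width. A tilted filter gives $\kappa=O(1)$ and $O(\log L)$ steps at a width that is an arbitrarily small power of $L$. We prove the required stability during feature learning, assuming a small weight noise for nonlinear networks with $1/\sqrt L$ scaling. Finally, we prove a matching lower bound over all fixed linear couplings of the layers. The width needed for the PC energy to match the BP loss is $\log^2L\cdot\exp(\Theta(\log L/\sqrt\kappa))$, up to constant factors.

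## 1 Introduction

How long must a deep network relax before every synapse knows how to change? In predictive coding (PC), activities first descend an energy made of prediction errors, and each weight is then updated from the signals at its two ends (Rao & Ballard, 1999; Whittington & Bogacz, 2017). All layers work at once, whereas backpropagation (BP) visits them in turn. This helps only if the relaxation, called inference, is short.

Innocenti, Achour and Bogacz (2026) showed that linear residual PC networks (PCNs) have the same stable feature-learning parameterisations as BP. Under these parameterisations, PC approaches BP when the width $N$ far exceeds the depth $L$. They observed that fast inference would speed up training by a factor of $L$, and identified its cost as PC's main limitation. Their deepest nonlinear models needed up to $10^5$ inference steps.

Earlier evidence suggested that a stable forward pass forces ill-conditioned inference (Innocenti et al., 2025). The best guarantee we know of is a condition number $O(L^2)$, giving $O(L)$ steps with momentum (Forasassi et al., 2027). That is no faster than a backward pass. We therefore ask:

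***Can PC compute the BP gradient in far fewer steps than it has layers, and how wide must the network be to do so?***

We answer both parts by adding one ingredient to the parameterisation. It is a fixed linear coupling between corresponding units in different layers, which we call a *wiring*. The table compares the results. Here $\kappa$ is the condition number of inference, and $s\ge1$ is the factor by which the BP loss exceeds the equilibrated energy of the linearised network. The last column is thus the width at which the two begin to agree.

| Method | $\kappa$ | Steps for fixed accuracy | $N(s-1)$ |
|---|---|---|---|
| Standard PC | order $L^2$ | at least $L$ | order $L$ |
| Forasassi et al. (2027) | $O(L^2)$ | $O(L)$, up to a logarithm | (weak nudging) |
| Half-order wiring | $O(\log^2L)$ | $O(\log^2L\,\log\log L)$ | $O(\log^2L)$ |
| Tilted wiring, fixed $0<\chi\le1$ | $O(1)$ | $O(\log L)$ | $O(L^{2\chi}\log^2L)$ |

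Section 2 gives the setting. Section 3 constructs the wiring and states its guarantees, and Section 4 shows that it is optimal. Section 5 discusses implications and limitations. Related work and all proofs are in the Appendix.

### 1.1 Summary of contributions

- For any analytic residual architecture with a stable forward pass, one weight-independent wiring makes both $\kappa$ and $N(s-1)$ at most of order $\log^2L$ (Theorem 1).
- The nonlinear inference dynamics reach the BP error signals in polylogarithmically many steps (Theorem 2). We verify the stability hypothesis during training in three feature-learning settings (Theorem 3).
- No wiring achieves a better trade-off between $\kappa$ and $s$, apart from constants (Theorem 4 and Corollary 1).

## 2 Background

Throughout, $L\ge3$ and $J=\log L$. Further notation is in §A.1.

### 2.1 Predictive coding networks

For an example with $x\in\mathbb R^D$ and $y\in\mathbb R$, consider the residual network

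$$
h^1=\frac{W^1x}{\sqrt D},\qquad h^\ell=h^{\ell-1}+\psi_\ell(h^{\ell-1})\quad(2\le\ell\le L),\qquad f=\frac{w\cdot h^L}{N},
$$

with real-analytic branches $\psi_\ell:\mathbb R^N\to\mathbb R^N$. The main example is the mean-field network with $1/\sqrt L$ depth scaling (Yang et al., 2024; Bordelon et al., 2024):

$$
\psi_\ell(z)=\frac{1}{\sqrt{LN}}W^\ell\phi(z).\tag{1}
$$

Write $\Delta=y-f$ and $g^\ell=\partial f/\partial h^\ell$. BP on the loss $\mathcal L=\Delta^2/2$ delivers the error signal $\Delta g^\ell$ to layer $\ell$.

A PCN has free activities $z=(z^1,\dots,z^L)$ and prediction errors

$$
\varepsilon^1=z^1-h^1,\qquad \varepsilon^\ell=z^\ell-z^{\ell-1}-\psi_\ell(z^{\ell-1}).
$$

### 2.2 General parameterisation

**Energy, inference and learning.** A *wiring* is a pair $(\Pi,\Gamma)$ of positive definite $L\times L$ matrices that depend on neither the weights nor the data. The precision $\Pi$ defines the energy, and $\Gamma$ generalises the inference step size:

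$$
\mathcal F(z)=\frac12\sum_{k,\ell}\Pi_{k\ell}\,\varepsilon^k\!\cdot\varepsilon^\ell+\frac12\Big(y-\frac{w\cdot z^L}{N}\Big)^2,\qquad z_{m+1}=z_m-\Gamma\nabla\mathcal F(z_m).\tag{2}
$$

Standard PC has $\Pi=I$ and $\Gamma\propto I$. Let $\delta^\ell=\sum_k\Pi_{\ell k}\varepsilon^k$ be the precision-weighted error. For (1), the weight update is Hebbian:

$$
-\frac{\partial\mathcal F}{\partial W^\ell}=\frac{\delta^\ell\,\phi(z^{\ell-1})^\top}{\sqrt{LN}}.\tag{3}
$$

One inference step evaluates every branch and its transposed Jacobian once, in parallel across layers. The wiring connects unit $i$ only to unit $i$ of other layers. It adds $O(L)$ fixed connections to a unit that already has $N$ plastic ones.

Some long-range coupling is necessary. If $\Pi$ and $\Gamma$ are diagonal and $z_0=h$, the error moves one layer per step, so $\delta^1$ is still zero after $L-1$ steps.

**Two measures of cost.** Let $\kappa$ be the condition number of $\Gamma^{1/2}\nabla^2\mathcal F(h)\,\Gamma^{1/2}$, and let

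$$
s=1+\sum_{k,\ell}(\Pi^{-1})_{k\ell}\,g^k\!\cdot g^\ell .
$$

For a linear network, $\mathcal F=\frac12\varepsilon\cdot\Pi\varepsilon+\frac12(\Delta-g\cdot\varepsilon)^2$, so $\min_z\mathcal F=\mathcal L/s$. When $\Pi=I$, this is the rescaling of Innocenti et al. (2024; 2026), for which $s=1+\Theta(L/N)$.

Multiplying $\Pi$ by a large number makes $s-1$ small, but it shrinks the errors that neurons must resolve by the same factor. Our construction does not use this device. It satisfies $\Pi_{\ell\ell}\le1$, as standard PC does.

### 2.3 Stable forward passes

Let $X^{(j)}_\ell=D^j\psi_\ell(h^{\ell-1})/j!$, with $X_1^{(j)}=0$, and write $X_\ell=X_\ell^{(1)}$. The Jacobian from layer $k$ to layer $\ell$ is $\Phi_{\ell,k}=(I+X_\ell)\cdots(I+X_{k+1})$, with $\Phi_{k,k}=I$.

> **Stability desiderata.** For $K\ge1$, a network is *$K$-stable* on an example if:
> 1. $\|\Phi_{\ell,k}\|\le K$ for all $k\le\ell$.
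> 2. $\big\|\sum_{\ell\in I}X_\ell^{(j)}\big\|\le K^j\sqrt{|I|/L}$ for every interval of layers $I$ and every $j\ge1$.
> 3. $\|w\|\le K\sqrt N$ and $|\Delta|\le K$.

The second condition says that the branches accumulate no faster than a random walk. This is the behaviour that $1/\sqrt L$ scaling is designed to produce.

## 3 Inference-aware Parameterisations for PC

Let $Z$ be the shift along depth, $(Zv)^\ell=v^{\ell-1}$ with $v^0=0$, and let $\mu=J/L$. Our basic object is the leaky *half-order integrator*

$$
B=\big(I-(1-\mu)Z\big)^{-1/2}=\sum_{i=0}^{L-1}\binom{2i}{i}\Big(\frac{1-\mu}{4}\Big)^iZ^i .
$$

For a *tilt* $\lambda\in[0,J]$, put

$$
E=\operatorname{diag}\big(e^{-\lambda(L-\ell)/L}\big)_{\ell=1}^L,\qquad \nu=2Je^{2\lambda},\qquad \Lambda=\frac{J}{1+\lambda}.
$$

The half-order wiring with step size $\beta>0$ is

$$
\Pi=\nu^{-1}E^{-1}B^\top BE^{-1},\qquad \Gamma=\beta\nu\,EBB^\top E.\tag{4}
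$$

> **Theorem 1 (Stable forward passes admit well-conditioned inference).** The wiring (4) has $\Pi_{\ell\ell}\le1$. For every $K$-stable network,
> $$s\le1+\frac{Ce^{2\lambda}\log^2L}{N},\qquad \kappa\le Cs\Big(\frac{\log L}{1+\lambda}\Big)^2,$$
> where $C$ depends only on $K$.

The proof is in §A.3. For intuition, the linearised prediction error is a derivative along depth plus a term that looks like white noise. Integrating the errors once would cancel the derivative, but would amplify the noise by $\sqrt L$. The wiring (4) applies half of the integral to the errors and half to the activities. This still cancels the derivative, and each of the $\log L$ dyadic scales now contributes only a bounded amount. The leak $\mu$ absorbs their sum.

### 3.1 PC convergence to BP for nonlinear networks

Theorem 1 concerns the Hessian at one point. The next result controls the actual iteration, without assuming that it converges.

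> **Theorem 2 (PC reaches BP in polylogarithmic time).** For every $K$ there are $c,C>0$ with the following property. Consider a $K$-stable network with the wiring (4), $\beta\le c$ and $N\ge Ce^{6\lambda}J^{10}$. If $\|z_0-h\|\le N^{-1/2}$, inference converges to a strict local minimum of $\mathcal F$. For all $m$ and $\ell$,
> $$\sqrt N\,\|\delta^\ell_m-\Delta g^\ell\|+\|z_m^\ell-h^\ell\|\le C\,\mathrm{err}(m),$$
> where
> $$\mathrm{err}(m)=e^{\lambda}J^2\exp\!\big(-c\beta m/\Lambda^2\big)+\frac{e^{3\lambda}J^5}{\sqrt N}.$$

The proof is in §A.4. The factor $\sqrt N$ is the natural normalisation, because mean-field BP signals have norm of order $N^{-1/2}$.

Fix $\beta$ and a small accuracy $\epsilon$. With $\lambda=0$, it suffices to take $O(\log^2L\,\log(\log L/\epsilon))$ steps at width $O(\epsilon^{-2}\log^{10}L)$. With $\lambda=\chi\log L$ for fixed $\chi\in(0,1]$, it suffices to take $O(\log(L/\epsilon))$ steps at width $O(\epsilon^{-2}L^{6\chi}\log^{10}L)$.

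> ***Takeaway 1:*** *With the right fixed wiring, a stable forward pass implies fast inference, and PC converges to BP even in networks far deeper than they are wide.*

### 3.2 Convergence during training

We now specialise to (1). Assume that $\sup|\phi^{(j)}|\le j!\,K_\phi^j$ for all $j\ge1$ and some $K_\phi$. This covers tanh, GELU, softplus and the identity. Take $P$ examples with $\|x\|\le\sqrt D$ and $|y|\le1$, and assume $PL^2\le e^N$.

A sequential forward pass would itself cost $L$ steps. We instead initialise inference by the parallel sweeps

$$
\hat z^\ell_0=h^1,\qquad \hat z^\ell_{i+1}=h^1+\sum_{k=2}^{\ell}\psi_k(\hat z_i^{k-1}).\tag{5}
$$

Let $\widehat\nabla(\theta)$ be the weight gradient of $\mathcal F$ after $\lceil\log_2(CN\sqrt L)\rceil$ sweeps and $m$ inference steps, averaged over the examples. Here $\mathcal L$ is averaged too. All weights are trained at the feature-learning rate:

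$$
\theta_{t+1}=\theta_t-\eta_0N\,\widehat\nabla(\theta_t)+\varsigma\,n_t,
$$

where the $n_t$ are independent standard Gaussian vectors. We consider three settings.

- **(a)** $\theta_0$ is standard Gaussian, and $\varsigma>0$ is fixed but arbitrarily small.
- **(b)** $\theta_0$ is standard Gaussian, $\varsigma=0$, and $\phi$ is the identity. This is the model of Innocenti et al. (2026).
- **(c)** $\varsigma=0$, and $\theta_0$ is standard Gaussian except that $W^2,\dots,W^L$ have variance $1/L$. This is equivalent to $1/L$ branch scaling (Dey et al., 2025).

> **Theorem 3 (Fast inference during feature learning).** Fix one of these settings, $\phi$, $\eta_0$, $\varsigma$ and a horizon $t_{\max}$. There are $c,C>0$, independent of $N,L,D,P$ and $\lambda$, with the following property. If $\beta\le c$ and $\mathrm{err}(m)\le c$, then with probability at least $1-Ce^{-N}$, for every $t\le t_{\max}$ the network is $C$-stable on all examples and
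> $$\sqrt N\,\big\|\widehat\nabla(\theta_t)-\nabla\mathcal L(\theta_t)\big\|\le C\,\mathrm{err}(m).$$
> In settings (b) and (c), the conclusions hold simultaneously for all $\theta$ with $\|\theta-\theta_0\|\le\varrho\sqrt N$, with constants depending only on $\phi$ and $\varrho$.

The proof is in §A.5. With the tilted wiring, a complete weight update at fixed accuracy takes $O(\log(NL))$ layer-parallel steps, including the forward pass.

## 4 Limits on All Wirings

Theorem 1 trades width for conditioning. This trade is unavoidable, already for linear networks at initialisation.

> **Theorem 4 (Width–conditioning lower bound).** There are absolute constants $c,p_0>0$ and $n_0$ with the following property. Consider the linear network (1) with standard Gaussian weights and $N,L\ge n_0$, and any wiring. Suppose that $s\le s_0\le2$ and $\kappa\le\kappa_0$ with probability at least $1-p_0$. Then
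> $$N(s_0-1)\,\max_\ell\Pi_{\ell\ell}\ \ge\ c\,\log^2L\,\exp\!\Big(\frac{c\log L}{\sqrt{\kappa_0}}\Big).$$
> If moreover $\Pi=I$, then $\kappa_0\ge cL$, whatever $\Gamma$ is.

The proof is in §A.6. The last statement shows that a fixed preconditioner $\Gamma$ is not enough: the energy itself has to change.

> **Corollary 1 (The optimal trade-off).** In the setting of Theorem 4, consider wirings with $\Pi_{\ell\ell}\le1$. Let $\kappa_0$ exceed an absolute constant, and let $N$ exceed the upper bound below. The least bound on $N(s-1)$ that can hold together with $\kappa\le\kappa_0$, with probability at least $1-p_0$, lies between
> $$c\log^2L\;e^{c\log L/\sqrt{\kappa_0}}\qquad\text{and}\qquad C\log^2L\;e^{C\log L/\sqrt{\kappa_0}}.$$

The lower bound is Theorem 4. For the upper bound, the initial network is stable by Lemma 4 in §A.5, and we apply Theorem 1 with $1+\lambda=\max(1,C'J/\sqrt{\kappa_0})$.

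> ***Takeaway 2:*** *At fixed precision, matching the BP loss requires width of order $\log^2L$, and at that width the best condition number has order $\log^2L$. Depth-independent conditioning requires a width that is a power of the depth, and any positive power suffices.*

## 5 Discussion

### 5.1 Summary

The requirement $N\gg L$ and the $L^2$ conditioning of PC both come from treating the errors of different layers as independent. A half-order filter makes both costs polylogarithmic. Its tilted versions attain the optimal trade-off between them.

### 5.2 Implications

The factor-$L$ speed-up envisaged by Innocenti et al. (2026) is attainable, up to logarithms, when time is counted in layer-parallel steps. The conditioning desideratum of Innocenti et al. (2025) is also compatible with a stable forward pass, once wirings are allowed.

Theorem 4 also constrains hardware. Width and precision enter only through their product, so a device that saves on one must spend on the other.

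### 5.3 Limitations and future directions

**Training without noise.** For nonlinear networks with $1/\sqrt L$ scaling, Theorem 3 needs weight noise after initialisation. We have not proved stability for their noiseless trajectories, although Theorems 1 and 2 apply wherever it holds. Theorem 3 compares gradients at the same weights, and its constants grow with the horizon and with $1/\varsigma$.

**Scope of the lower bound.** Theorem 4 bounds the condition number of the energies (2). It does not bound the running time of weight-dependent preconditioners or of dynamics without an energy.

**Practical sizes.** The results are asymptotic, and we report no experiments. The powers of $J$ and $e^\lambda$ in Theorem 2 are not optimised. Non-smooth activations and non-residual networks are not covered.

## References

Anari, Chewi & Vuong (2024). Fast parallel sampling under isoperimetry. *COLT*.

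Bogacz (2017). A tutorial on the free-energy framework for modelling perception and learning. *J. Math. Psychol.*

Bordelon, Noci, Li, Hanin & Pehlevan (2024). Depthwise hyperparameter transfer in residual networks. *ICLR*.

Choquette-Choo et al. (2024). Correlated noise provably beats independent noise for differentially private learning. *ICLR*.

Danieli et al. (2023). DeepPCR: Parallelizing sequential operations in neural networks. arXiv:2309.16318.

Dey et al. (2025). Don't be lazy: CompleteP enables compute-efficient deep transformers. *NeurIPS*.

Fichtenberger, Henzinger & Upadhyay (2023). Constant matters: Fine-grained error bound on differentially private continual observation. *ICML*.

Forasassi, Qi & Salvatori (2027). Scaling predictive coding to large language models. arXiv:2612.49276.

Friston (2005). A theory of cortical responses. *Phil. Trans. R. Soc. B*.

Goemaere, Oliviers, Bogacz & Demeester (2025). Error optimization: Overcoming exponential signal decay in deep predictive coding networks. arXiv:2505.20137.

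GridPC (2027). GridPC: Scalable predictive coding via multigrid credit assignment. arXiv:2612.49440.

Günther, Ruthotto, Schroder, Cyr & Gauger (2020). Layer-parallel training of deep residual neural networks. arXiv:1812.04352.

Henzinger, Upadhyay & Upadhyay (2023). Almost tight error bounds on differentially private continual counting. *SODA*.

Innocenti, Achour, Singh & Buckley (2024). Only strict saddles in the energy landscape of predictive coding networks? arXiv:2408.11979.

Innocenti, Achour & Buckley (2025). μPC: Scaling predictive coding to 100+ layer networks. arXiv:2505.13124.

Innocenti, Achour & Bogacz (2026). On the infinite width and depth limits of predictive coding networks. arXiv:2602.07697.

Ishikawa, Yokota & Karakida (2025). Local loss optimization in the infinite width. arXiv:2411.02001.

Kaplan (1966). Abstract boundary value problems for linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*.

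Mohammadi & Ororbia (2026). Error highways: Scaling predictive coding to very deep networks. arXiv:2606.22744.

Muckenhoupt (1972). Hardy's inequality with weights. *Studia Math.*

Rao & Ballard (1999). Predictive coding in the visual cortex. *Nat. Neurosci.*

Whittington & Bogacz (2017). An approximation of the error backpropagation algorithm in a predictive coding network with local Hebbian synaptic plasticity. *Neural Comput.*

Yang, Yu, Zhu & Hayou (2024). Tensor Programs VI: Feature learning in infinite-depth neural networks. *ICLR*.

## A Appendix

### A.1 General notation

Vector norms are Euclidean. Norms of linear and multilinear maps are operator norms, except for the Frobenius norm $\|\cdot\|_F$. An $L\times L$ matrix acts on $(\mathbb R^N)^L$ through its tensor product with $I_N$. Standard basis vectors are written $\mathbf e_i$, and $\operatorname{cond}(T)=\|T\|\|T^{-1}\|$.

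Let $X=\operatorname{diag}(X_1,\dots,X_L)$. The derivative of $\varepsilon$ at $h$ is $G^{-1}=I-Z-XZ$, and $G$ is block lower triangular with blocks $\Phi_{\ell,k}$. With $q=\mathbf e_L\otimes w/N$, we have $g=G^\top q$.

Since $\varepsilon(h)=0$,

$$
\nabla^2\mathcal F(h)=G^{-\top}(\Pi+gg^\top)G^{-1},\qquad \Pi\preceq\Pi+gg^\top\preceq s\Pi .
$$

Hence, whenever $\Pi\propto M^\top M$ and $\Gamma\propto RR^\top$ for $L\times L$ matrices $M$ and $R$,

$$
s^{-1}\operatorname{cond}(T)^2\le\kappa\le s\operatorname{cond}(T)^2,\qquad T=MG^{-1}R.\tag{6}
$$

We use the following standard facts.

- **(F1)** A power series in $Z$ with summable coefficients has norm at most the maximum modulus of the series on the unit circle.
- **(F2)** For a standard Gaussian $\xi$ and $p\ge2$, $\|a+b\xi\|_{L^p}^2\le a^2+(p-1)b^2$. For a standard Gaussian $N\times N$ matrix $W$ and $p\le N$, $\mathbb E\|W\|^p\le(C\sqrt N)^p$.
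- **(F3)** There is a set of at most $5^N$ unit vectors on which every linear map from $\mathbb R^N$ attains at least half its norm.
- **(F4)** Hilbert-space-valued martingale differences satisfy $\|\sum_i d_i\|_{L^4}^2\le C\sum_i\|d_i\|_{L^4}^2$ (Burkholder).
- **(F5)** If $Y\ge0$, then $\mathbb P(Y\ge\mathbb EY/4)\ge\frac9{16}(\mathbb EY)^2/\mathbb EY^2$ (Paley–Zygmund).

### A.2 Related work

**Reparameterisations of PCNs.** Our model and the rescaling $s$ come from Innocenti et al. (2024; 2025; 2026). Ishikawa et al. (2025) studied layer-wise precisions at infinite width. Non-diagonal precisions within a layer are classical (Friston, 2005; Bogacz, 2017).

The closest conditioning result is that of Forasassi et al. (2027). They choose diagonal precisions from the layer gains and note that this costs dynamic range. Their $O(L^2)$ bound applies to general differentiable networks, while ours needs a stable residual network. Our tilt is a diagonal rescaling of the same kind, and Theorem 4 makes its price exact up to constants.

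**Faster credit assignment.** Goemaere et al. (2025) accelerate inference by using BP within it. Mohammadi and Ororbia (2026) broadcast the output error through fixed random matrices. GridPC (2027) uses multigrid credit assignment to train PCNs with up to 50 layers. Layer-parallel versions of BP use multigrid (Günther et al., 2020) or cyclic reduction (Danieli et al., 2023). To our knowledge, neither a polylogarithmic conditioning bound for a fixed wiring nor a lower bound over all wirings was previously known.

**Mathematical tools.** Splitting a time derivative into two halves is classical for parabolic equations (Kaplan, 1966). The square root of the prefix-sum matrix and its damped version appear in differential privacy (Fichtenberger et al., 2023; Choquette-Choo et al., 2024). So does the nuclear-norm argument behind (15) (Henzinger et al., 2023).

Lemma 1 is a discrete endpoint estimate in the style of Young integration and paraproducts. Inequality (13) resembles the criterion of Muckenhoupt (1972). The sweeps (5) are Picard iterations, as used in parallel sampling (Anari et al., 2024). The treatment of weight noise is a Cameron–Martin change of measure.

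### A.3 Derivation of the conditioning bound

In §A.3 and §A.4, the constants $c,C$ depend only on $K$.

#### A.3.1 A useful multilinear estimate

For $1/L\le a\le1/2$, let $B_a=(I-(1-a)Z)^{-1/2}$, so that $B=B_\mu$. By (F1), $\|B_a\|\le a^{-1/2}$ and $\|B_a^{-1}\|\le\sqrt2$.

Since $4^{-i}\binom{2i}{i}\le(i+1)^{-1/2}$, the squares of any $L$ coefficients of the series for $B_a$ sum to at most $1+J\le2J$. In particular, every row and column of $B_a$ has norm at most $\sqrt{2J}$.

**Lemma 1.** *Let $Y_1,\dots,Y_L$ be $j$-linear maps on $\mathbb R^N$ with $\|\sum_{\ell\in I}Y_\ell\|\le A\sqrt{|I|/L}$ for every interval $I$. Then the map*

$$
(\zeta^1,\dots,\zeta^j)\mapsto B_a\Big(Y_\ell\big[(ZB_a\zeta^1)_\ell,\dots,(ZB_a\zeta^j)_\ell\big]\Big)_{\ell=1}^L
$$

*has norm at most $C_0\,jA\,(2J)^{(j-1)/2}\sqrt{J/(aL)}$, where $C_0$ is absolute.*

*Proof.* Take unit vectors $\zeta^0,\dots,\zeta^j$. Put $v^0=B_a^\top\zeta^0$ and $v^r=ZB_a\zeta^r$ for $r\ge1$. We must bound $\sum_\ell v^0_\ell\cdot Y_\ell[v^1_\ell,\dots,v^j_\ell]$.

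Extend each $\zeta^r$ by zero to $\mathbb Z$, and extend $v^r$ by the corresponding infinite convolution. Its multiplier has modulus $|1-(1-a)e^{\mathrm i\omega}|^{-1/2}$, and

$$
|1-(1-a)e^{\mathrm i\omega}|\ge\max(a,|\omega|/\pi)\qquad(|\omega|\le\pi).
$$

Also $\sum_{i\ge0}2^{-i}\min(4,4^i\omega^2)\le8|\omega|$. Parseval's identity and the coefficient bound therefore give, for each $v=v^r$,

$$
\|v\|_2\le a^{-1/2},\qquad \sup_\ell\|v_\ell\|\le\sqrt{2J},\qquad \sum_{i\ge0}2^{-i}\|v_{\cdot+2^i}-v\|_2^2\le8\pi.\tag{7}
$$

Pad $Y$ with zeros to length $2^n\in[L,2L)$. Let $Y^{[i]}$ be its average over dyadic blocks of length $2^i$. Then $\|Y^{[i]}_\ell\|\le A(2^iL)^{-1/2}$ and

$$
Y=Y^{[n]}+\sum_{i<n}\big(Y^{[i]}-Y^{[i+1]}\big).
$$

On each block of length $2^{i+1}$, the difference $Y^{[i]}-Y^{[i+1]}$ takes opposite values on the two halves, of norm at most $A(2^iL)^{-1/2}$. Pair each $\ell$ in a left half with $\ell+2^i$, and change the $j+1$ arguments one at a time. In each resulting term, apply Cauchy–Schwarz to the difference and one other factor, and bound the remaining $j-1$ factors uniformly. Level $i$ then contributes at most

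$$
A(aL)^{-1/2}(2J)^{(j-1)/2}\sum_{r=0}^j2^{-i/2}\|v^r_{\cdot+2^i}-v^r\|_2 .
$$

Summing over the $n\le3J$ levels, using Cauchy–Schwarz and (7), gives the stated bound. The term $Y^{[n]}$ contributes at most $A(aL)^{-1}(2J)^{(j-1)/2}$, which also satisfies the bound because $aL\ge1$. ∎

#### A.3.2 Proof of Theorem 1

Set $M=BE^{-1}$ and $R=EB$, so that $\Pi=M^\top M/\nu$ and $\Gamma=\beta\nu RR^\top$. Each column of $M$ has squared norm at most $2Je^{2\lambda}=\nu$. Hence $\Pi_{\ell\ell}\le1$.

Let $\sigma=e^{-\lambda/L}\in[1-\mu,1]$. Since $E^{-1}ZE=\sigma Z$,

$$
T=BG_\sigma^{-1}B,\qquad G_\sigma^{-1}=I-\sigma Z-\sigma XZ .
$$

The blocks of $G_\sigma$ are $\sigma^{\ell-k}\Phi_{\ell,k}$, so $\|G_\sigma\|\le K\sum_{i<L}\sigma^i\le3KL/(1+\lambda)$.

Put $\xi=M^{-\top}g$. Then $s-1=\nu\|\xi\|^2$. By (6), Theorem 1 follows from the next lemma. Note that $\frac12\le\Lambda\le J$.

**Lemma 2.** $\|T\|\le C$, $\ \|T^{-1}\|\le C\Lambda$, *and* $\|\xi\|\le C\sqrt{J/N}$.

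*Proof.* We have

$$
T=I-(\sigma-1+\mu)BZB-\sigma BXZB.
$$

The middle term has norm at most $1$. The last has norm at most $C_0K$ by Lemma 1. This proves the first bound.

For the other two, let $a=\max(1,4C_0^2K^2)\,\mu$. Note that $\|g\|\le K^2\sqrt{L/N}$. If $a>1/2$, then $L$ is bounded in terms of $K$, and both claims follow from $\|B^{-1}\|\le\sqrt2$.

Otherwise, define the more strongly damped operators

$$
\tilde G^{-1}=I-(1-a)Z-\sigma XZ,\qquad \tilde T=B\tilde G^{-1}B .
$$

By Lemma 1, $B_a\tilde G^{-1}B_a=I-\sigma B_aXZB_a$ is within $1/2$ of the identity. The matrices $B$ and $B_a$ commute. Also $\|B^{-1}B_a\|\le\sqrt2$ by (F1), because

$$
\left|\frac{1-(1-\mu)z}{1-(1-a)z}\right|\le1+\frac{a-\mu}{a}\le2\qquad(|z|=1).
$$

Therefore $\|\tilde T^{-1}\|\le4$.

Now $\tilde G^{-1}=G_\sigma^{-1}+bZ$ with $b=\sigma-1+a\in[0,a]$. Applying the resolvent identity twice gives

$$
G_\sigma=\tilde G+\tilde G\,(bZ+b^2ZG_\sigma Z)\,\tilde G.
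$$

Since $\tilde G=B\tilde T^{-1}B$, this reads

$$
T^{-1}=\tilde T^{-1}+\tilde T^{-1}B\,(bZ+b^2ZG_\sigma Z)\,B\tilde T^{-1}.
$$

Hence $\|T^{-1}\|\le4+16(a+a^2\|G_\sigma\|)/\mu\le C\Lambda$.

Finally, $T^\top\xi=R^\top q=B^\top q$ and $B^\top\xi=Eg$. Since $\tilde T=T+bBZB$,

$$
\tilde T^\top\xi=B^\top q+bB^\top Z^\top Eg .
$$

The first term has norm at most $K\sqrt{2J/N}$. The second has norm at most $a\mu^{-1/2}K^2\sqrt{L/N}\le C\sqrt{J/N}$. Since $\|\tilde T^{-1}\|\le4$, the bound on $\xi$ follows. ∎

### A.4 Derivation of the inference dynamics (Theorem 2)

Write $z=h+R\zeta$ and $u(\zeta)=M\varepsilon(z)$. Then (2) is gradient descent in $\zeta$, with step size $\beta$, on

$$
\mathcal E(\zeta)=\nu\mathcal F-\frac{\nu\Delta^2}{2}=\frac12\|u\|^2-\nu\Delta\,\xi\cdot T\zeta+\frac\nu2(\xi\cdot T\zeta)^2 .
$$

**Step 1: the nonlinearity.** We have $u(0)=0$ and $Du(0)=T$. Suppose $K\sqrt{2J}\|\zeta\|\le\frac12$. Each layer is then displaced by at most $1/(2K)$, so each analytic branch equals its convergent Taylor series.

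Up to sign, the degree-$j$ term of $u$, for $j\ge2$, is the map of Lemma 1 with $a=\mu$ and $Y_\ell=\sigma E_{\ell-1}^{j-1}X^{(j)}_\ell$. Here $E_\ell=\sigma^{L-\ell}$. The scalar weights are nondecreasing in $\ell$ and lie in $[0,1]$, so summation by parts gives the hypothesis of the lemma with $A=K^j$. Consequently,

$$
\|D^2u(\zeta)\|\le\sum_{j\ge2}C_0j^3K^j(2J)^{(j-1)/2}\|\zeta\|^{j-2}\le C\sqrt J.\tag{8}
$$

**Step 2: a region of convexity.** Let $r=C_1\nu\sqrt{J/N}$. By Lemma 2 and $\|R^{-1}\|\le\sqrt2e^\lambda$, we can choose $C_1$ so that

$$
\nu|\Delta|\|\xi\|\le r,\qquad \|T\zeta_0\|\le r.
$$

Define the convex set $\Omega=\{\zeta:\|T\zeta\|\le20r\}$, and put

$$
\vartheta=\sqrt J\,\Lambda^2r\le Ce^{2\lambda}J^4/\sqrt N .
$$

The width assumption makes $\vartheta$ as small as we wish, and it gives $\nu\|\xi\|^2=s-1\le\min(1,C\vartheta)$.

On $\Omega$ we have $\|\zeta\|\le C\Lambda r$, so (8) applies and

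$$
\|(Du-T)T^{-1}\|\le C\vartheta\le\tfrac12.\tag{9}
$$

Integrating along the segment from $0$ to $\zeta$ gives $\frac12\|T\zeta\|\le\|u\|\le\frac32\|T\zeta\|$.

The Hessian is

$$
\nabla^2\mathcal E=Du^\top Du+u\cdot D^2u+\nu T^\top\xi\xi^\top T.
$$

Its first term lies between $\frac14T^\top T$ and $\frac94T^\top T$. Its second has norm at most $C\sqrt Jr=C\vartheta/\Lambda^2$. Its third lies between $0$ and $T^\top T$. Thus, for small $\vartheta$,

$$
c\Lambda^{-2}I\preceq\nabla^2\mathcal E\preceq C_2I\quad\text{on }\Omega.\tag{10}
$$

**Step 3: convergence.** The bounds on $u$ give $\mathcal E(\zeta_0)\le3r^2$ and $\mathcal E\ge-20r^2$ on $\Omega$. On the boundary of $\Omega$, they give $\mathcal E\ge50r^2-20r^2=30r^2$.

Take $\zeta\in\Omega$ with $\mathcal E(\zeta)\le3r^2$, and follow $\zeta-t\nabla\mathcal E(\zeta)$ for $0\le t\le1/C_2$. Until this segment reaches the boundary, (10) bounds its energy by $\mathcal E(\zeta)-\frac t2\|\nabla\mathcal E(\zeta)\|^2$. It therefore never reaches the boundary.

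For $\beta\le1/C_2$, all iterates thus stay in $\Omega$. By strong convexity, $\mathcal E(\zeta_m)-\min_\Omega\mathcal E$ contracts by a factor $1-c\beta/\Lambda^2$ per step. The iterates converge to the unique minimiser in $\Omega$, which is an interior point. Taking $t=1/C_2$ in the descent bound gives

$$
\|\nabla\mathcal E(\zeta_m)\|\le Cr\exp(-c\beta m/\Lambda^2).\tag{11}
$$

**Step 4: comparison with BP.** Differentiating $\mathcal E$ and rearranging,

$$
u-\nu\Delta\xi=T^{-\top}\nabla\mathcal E-T^{-\top}(Du-T)^\top u-\nu(\xi\cdot T\zeta)\xi .
$$

By (9), (11) and Lemma 2, at $\zeta_m$ this has norm at most $Cr(\Lambda e^{-c\beta m/\Lambda^2}+\vartheta)$.

Now $\delta-\Delta g=\nu^{-1}M^\top(u-\nu\Delta\xi)$, and each column of $M$ has norm at most $e^\lambda\sqrt{2J}$. Hence

$$
\sqrt N\|\delta^\ell_m-\Delta g^\ell\|\le Ce^\lambda J\big(\Lambda e^{-c\beta m/\Lambda^2}+\vartheta\big)\le C\,\mathrm{err}(m).
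$$

Also $\|z_m^\ell-h^\ell\|\le\sqrt{2J}\|\zeta_m\|\le C\vartheta\le C\,\mathrm{err}(m)$. ∎

### A.5 Derivation of stability during training

Call the weights *$K$-regular* if, on every example, the network is $K$-stable and, for all $\ell$ and $i$,

$$
\|h^\ell\|\le K\sqrt N,\qquad \|\hat z^\ell_i-h^\ell\|\le K\sqrt N\,2^{-i}.
$$

#### A.5.1 Useful results for Gaussian weights

**Lemma 3.** *Let $V_i=V_{i-1}+W_iU_{i-1}/\sqrt{LN}$. Here $W_i$ is a standard Gaussian $N\times N$ matrix independent of $(V_{i-1},U_{i-1})$, and $\|U_{i-1}\|_F\le A\|V_{i-1}\|_F$. For $4\le p\le N$,*

$$
\mathbb E\|V_n\|_F^p\le e^{CA^2pn/L}\,\mathbb E\|V_0\|_F^p .
$$

*Proof.* Condition on $V=V_{i-1}$ and $U=U_{i-1}$, and expand $\|V_i\|_F^2$. The cross term is a centred Gaussian with variance at most $4A^2\|V\|_F^4/(LN)$. By (F2), its sum with $\|V\|_F^2$ has $L^{p/2}$ norm at most $(1+A^2/L)\|V\|_F^2$. Again by (F2), the quadratic term has $L^{p/2}$ norm at most $CA^2\|V\|_F^2/L$. Add the two bounds, raise to the power $p/2$, and iterate. ∎

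**Lemma 4.** *Let $N\ge4$, and let the weights be independent centred Gaussians of a fixed common variance. For every $A$ there is a $K$, depending only on $A$, $\phi$ and that variance, such that the weights are $K$-regular with probability at least $1-e^{-AN}$.*

*Proof.* Fix an example. We apply Lemma 3 with $p=N$, followed by Markov's inequality, to three recursions. The variance is absorbed into $U$.

*Activities and sweeps.* Let the columns of $V_\ell$ be the all-ones vector, $h^\ell$, and $2^i(\hat z_i^\ell-h^\ell)$ for $0\le i\le L$. Later sweeps are exact. The corresponding columns of $U_\ell$ are

$$
0,\qquad \phi(h^\ell),\qquad -\phi(h^\ell),\qquad 2^i\big(\phi(\hat z^\ell_{i-1})-\phi(h^\ell)\big)\quad(1\le i\le L).\tag{12}
$$

Since $\phi$ is Lipschitz, $\|U_\ell\|_F\le C\|V_\ell\|_F$. Also $\mathbb E\|V_1\|_F^N\le(C\sqrt N)^N$. Thus $\mathbb P(\|V_\ell\|_F>t\sqrt N)\le(C/t)^N$. The same tail bound holds for $\|w\|$. Off these events, $|\Delta|\le1+t^2$.

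*Jacobians.* Take $V_\ell=\Phi_{\ell,k}v$ for a unit vector $v$. With (F3), we obtain $\mathbb P(\|\Phi_{\ell,k}\|>t)\le(C/t)^N$.

*Interval sums.* The map $X^{(j)}_\ell$ applies the matrix

$$
H_\ell=\frac{W^\ell\operatorname{diag}\big(\phi^{(j)}(h^{\ell-1})\big)}{j!\sqrt{LN}}
$$

to the entrywise product of its arguments. The norm of that product is at most the product of the norms, so it suffices to bound $\sum_{\ell\in I}H_\ell$.

Put $\tau=|I|/L$. Let $V$ have two columns: a fixed unit vector $v$, and the running sum of $K_\phi^{-j}\tau^{-1/2}H_\ell v$ over $I$. Lemma 3 applies with $\|U\|_F\le C\tau^{-1/2}\|V\|_F$ and $n=\tau L$. With (F3),

$$
\mathbb P\Big(\Big\|\sum_{\ell\in I}H_\ell\Big\|>t\,(2K_\phi)^j\sqrt\tau\Big)\le\Big(\frac{C}{2^jt}\Big)^N .
$$

Summing over $j$, intervals and examples gives a failure probability of at most $PL^2(C/t)^N$. Since $PL^2\le e^N$, a large constant $t$ suffices. ∎

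#### A.5.2 Proof of Theorem 3

**Regular weights give accurate gradients.** If $\theta$ is $K$-regular, then $\log_2(KN\sqrt L)$ or more sweeps give $\|z_0-h\|\le N^{-1/2}$. So Theorem 2 applies.

The BP counterpart of (3) is $\Delta g^\ell\phi(h^{\ell-1})^\top/\sqrt{LN}$. We have $\|g^\ell\|\le C/\sqrt N$ and $\|\phi(z^{\ell-1})\|\le C\sqrt N$. The two gradients therefore differ by at most $C\,\mathrm{err}(m)/\sqrt{LN}$ in Frobenius norm for each hidden matrix.

For $W^1$, they differ by at most $\|\delta^1-\Delta g^1\|$. For $w$, they differ by at most $C\|z^L-h^L\|/N$. Summing squares and averaging over examples gives the gradient bound in Theorem 3.

The same formulas give $\|\nabla\mathcal L\|\le C_3(K)/\sqrt N$. It remains to prove regularity.

**Setting (a).** Write $\theta_t=\bar\theta_t+d_t$, where $\bar\theta_t=\theta_0+\varsigma\sum_{i<t}n_i$ is Gaussian and $d_t$ is the sum of the gradient updates. The vector $d_t$ is determined before $n_{t-1}$ is drawn.

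Conditionally on everything before that draw, shifting $n_{t-1}$ by $d_t/\varsigma$ has likelihood ratio

$$
\exp\big(d_t\cdot n_{t-1}/\varsigma-\|d_t\|^2/(2\varsigma^2)\big).
$$

Its second moment is $e^{\|d_t\|^2/\varsigma^2}$. By Cauchy–Schwarz, for $t\ge1$ and every measurable set $\mathcal B$,

$$
\mathbb P\big(\theta_t\in\mathcal B,\ \|d_t\|\le\varrho\sqrt N\big)\le e^{\varrho^2N/(2\varsigma^2)}\,\mathbb P(\bar\theta_t\in\mathcal B)^{1/2}.
$$

Apply Lemma 4 with $A=2+\varrho^2/\varsigma^2$. This gives a constant $K(\varrho,t)$ such that, outside an event of probability $e^{-N}$, the bound $\|d_t\|\le\varrho\sqrt N$ implies that $\theta_t$ is $K(\varrho,t)$-regular. For $t=0$, this is Lemma 4 itself.

Define

$$
\varrho_0=0,\qquad K_t=K(\varrho_t,t),\qquad \varrho_{t+1}=\varrho_t+\eta_0\big(C_3(K_t)+1\big).
$$

These numbers do not depend on $\beta$ or $m$. Choose the constants of the theorem for $K=\max_{t\le t_{\max}}K_t$, with $c$ small enough that the gradient error is at most $N^{-1/2}$. By induction, $\|d_t\|\le\varrho_t\sqrt N$ and $\theta_t$ is $K_t$-regular for all $t\le t_{\max}$, outside an event of probability $(t_{\max}+1)e^{-N}$.

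**Setting (b).** Let $\Phi^{[i]}_{\ell,k}$ be the part of $\Phi_{\ell,k}$ that is homogeneous of degree $i$ in the weights. At initialisation, apply Lemma 3 to the matrix with columns $4^i\Phi^{[i]}_{\ell,k}v$, and then use (F3). With probability at least $1-Ce^{-N}$, we obtain $\|\Phi^{[i]}_{\ell,k}\|\le K4^{-i}$ for all indices, together with the conclusion of Lemma 4.

Writing $X^0_\ell$ for the initial matrices, every product of consecutive factors $I+\omega X_\ell^0$ then has norm at most $2K$, for all complex $|\omega|\le2$.

On the ball of radius $\varrho\sqrt N$, write $X_\ell=X^0_\ell+Y_\ell$. By Cauchy–Schwarz, $\sum_{\ell\in I}\|Y_\ell\|\le\varrho\sqrt{|I|/L}$. This gives the second stability condition.

Expanding in the $Y_\ell$, every product of consecutive factors $I+\omega X_\ell$ has norm at most

$$
2K\prod_\ell\big(1+4K\|Y_\ell\|\big)\le2Ke^{4K\varrho}.
$$

Taking $\omega=1$ bounds the Jacobians. Cauchy's estimate gives $\|\Phi^{[i]}_{\ell,k}\|\le C2^{-i}$ throughout the ball. Finally, $\hat z^\ell_i=\sum_{i'\le i}\Phi^{[i']}_{\ell,1}h^1$, and $\|h^1\|,\|w\|\le(K+\varrho)\sqrt N$. The whole ball is therefore regular.

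**Setting (c).** With probability at least $1-Ce^{-N}$, every initial hidden matrix has norm at most $C\sqrt{N/L}$, and initially $\|h^1\|,\|w\|\le C\sqrt N$. On the ball we then have $\sum_{\ell\ge2}\|W^\ell\|^2\le CN$. Hence

$$
\sum_{\ell\in I}\frac{\|W^\ell\|}{\sqrt{LN}}\le C\sqrt{|I|/L}
$$

for every interval $I\subseteq\{2,\dots,L\}$. The triangle inequality gives the second stability condition. The inequality $\prod(1+t_\ell)\le e^{\sum t_\ell}$ bounds both the Jacobians and the recursion (12). So the whole ball is regular.

In (b) and (c), the same recursion for $\varrho_t$ keeps the first $t_{\max}$ iterates in a ball of radius $C\sqrt N$. This completes the proof. ∎

### A.6 Derivation of the lower bound (Theorem 4)

All constants here are absolute. Factor $\Pi=M^\top M$ and $\Gamma=RR^\top$. Let $S=(I-Z)^{-1}$ be the lower triangular matrix of ones. Put $\gamma_k=\|\mathbf e_k^\top SM^{-1}\|$, and note that $\Pi_{\ell\ell}=\|M\mathbf e_\ell\|^2$. For a layer $j$, define

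$$
\mathcal A_j=\frac1L\sum_{\ell>j}\Pi_{\ell\ell},\qquad \mathcal B_j=\frac1L\sum_{k<j}\gamma_k^2 .
$$

We derive three constraints and then combine them.

#### A.6.1 The constraint from conditioning

We claim that

$$
\mathcal A_j\mathcal B_j\le32\kappa_0\qquad(1<j<L).\tag{13}
$$

Let $T_0=MS^{-1}R$, and let $a,b\in\mathbb R^L$ be its top left and right singular vectors. The $N$ numbers $(a\otimes\mathbf e_i)\cdot T(b\otimes\mathbf e_i)$ equal $\|T_0\|$ plus independent centred Gaussians. So $\|T\|\ge\|T_0\|$ with probability at least $1-2^{-N}$. By (6), the matrix

$$
Y=T_0T^{-1}=MS^{-1}GM^{-1}
$$

satisfies $\|Y\|\le\sqrt{2\kappa_0}$ with probability at least $1-p_0-2^{-N}$.

Regard $Y$ as a function of the early weights $X_{\le j}$ and the late weights $X_{>j}$, and take independent copies, marked by primes. Consider the mixed difference

$$
Y(X_{\le j},X_{>j})-Y(X'_{\le j},X_{>j})-Y(X_{\le j},X'_{>j})+Y(X'_{\le j},X'_{>j}).
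$$

Its norm is at most $4\sqrt{2\kappa_0}$, except with probability $4(p_0+2^{-N})$.

The matrix $S^{-1}G$ has identity diagonal blocks, and blocks $X_\ell\Phi_{\ell-1,k}$ for $\ell>k$. A block depends on both groups of weights only if $k\le j<\ell$. In that case it factors as $(X_\ell\Phi_{\ell-1,j})\Phi_{j,k}$. All other blocks cancel, so the mixed difference equals $UV$, where

$$
U=\sum_{\ell>j}(M\mathbf e_\ell)\otimes\big(X_\ell\Phi_{\ell-1,j}-X'_\ell\Phi'_{\ell-1,j}\big),
$$

$$
V=\sum_{k<j}(\mathbf e_k^\top SM^{-1})\otimes\big(\Phi_{j,k+1}X_{k+1}-\Phi'_{j,k+1}X'_{k+1}\big).
$$

For $V$ we used the identity $\Phi_{j,k}=I+\sum_{i=k}^{j-1}\Phi_{j,i+1}X_{i+1}$.

The matrices $U$ and $V$ are independent. Their summands are martingale differences, in increasing $\ell$ and decreasing $k$ respectively. Since $\mathbb EX_\ell^\top X_\ell=\mathbb EX_\ell X_\ell^\top=I/L$ for $\ell\ge2$,

$$
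\mathbb EU^\top U\succeq2\mathcal A_jI,\qquad \mathbb EVV^\top\succeq2\mathcal B_jI .
$$

It follows that $\mathbb E\|UV\|_F^2\ge4N\mathcal A_j\mathcal B_j$.

By (F4), (F2) and Lemma 3 with $p=4$, every fixed matrix $Q$ satisfies $\mathbb E\|UQ\|_F^4\le C\mathcal A_j^2\|Q\|_F^4$. Applying the same argument to the transpose gives $\mathbb E\|V\|_F^4\le CN^2\mathcal B_j^2$. Hence $\mathbb E\|UV\|_F^4\le C(N\mathcal A_j\mathcal B_j)^2$.

By (F5), $\|UV\|_F^2\ge N\mathcal A_j\mathcal B_j$ with probability at least an absolute $p_1>0$. Since $UV$ has rank at most $N$, this event implies $\|UV\|^2\ge\mathcal A_j\mathcal B_j$. Choosing $p_0$ and $n_0$ with $4(p_0+2^{-n_0})<p_1$ proves (13).

If $\Pi=I$, then $\gamma_k^2=k$. Taking $j=\lfloor L/2\rfloor$ in (13) gives $\kappa_0\ge cL$, which is the last claim of the theorem.

#### A.6.2 The constraint from the rescaling

We have $s-1=\|g^\top M^{-1}\|^2$. By the same identity for $\Phi$,

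$$
Ng^\top M^{-1}=(\mathbf e_L^\top SM^{-1})\otimes w^\top+\sum_{k<L}(\mathbf e_k^\top SM^{-1})\otimes\big(w^\top\Phi_{L,k+1}X_{k+1}\big).
$$

This is again a martingale sum. With $\bar{\mathcal B}=\gamma_L^2+\mathcal B_L$, the preceding moment estimates give

$$
\mathbb E(s-1)\ge\bar{\mathcal B}/N,\qquad \mathbb E(s-1)^2\le C\bar{\mathcal B}^2/N^2.
$$

By (F5), after decreasing $p_0$ if necessary,

$$
\mathcal B_L\le4N(s_0-1).\tag{14}
$$

#### A.6.3 The constraint from the prefix sum

Let $I$ be an interval of $d$ layers. The principal block $S_{I,I}$ factors as $(SM^{-1})_{I,\cdot}\,M_{\cdot,I}$. Its singular values are

$$
\Big(2\sin\frac{(2i-1)\pi}{4d+2}\Big)^{-1}\ge\frac{d}{\pi i},\qquad i=1,\dots,d.
$$

The sum of the singular values of a product is at most the product of the Frobenius norms of its factors. Therefore

$$
\Big(\sum_{\ell\in I}\Pi_{\ell\ell}\Big)\Big(\sum_{k\in I}\gamma_k^2\Big)\ge\Big(\frac{d\log d}{\pi}\Big)^2.\tag{15}
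$$

#### A.6.4 Combining constraints

Let $c_1=1/(16\pi^2)$ and $c_2=\sqrt{c_1/(32e)}$, and set

$$
n=\max\big(1,\lfloor c_2J/\sqrt{\kappa_0}\rfloor\big)\le J,\qquad d=\lfloor L/n\rfloor-1 .
$$

For $i=1,\dots,n$, let $I_i$ consist of the $d$ layers strictly between $(i-1)(d+1)$ and $i(d+1)$. Put

$$
a_i=\frac1L\sum_{\ell\in I_i}\Pi_{\ell\ell},\qquad b_i=\frac1L\sum_{k\in I_i}\gamma_k^2.
$$

For large $L$, we have $d\ge L/(2n)$ and $\log d\ge J/2$. So (15) gives $a_ib_i\ge c_1J^2/n^2$.

For $i<n$, applying (13) at $j=i(d+1)$ gives $a_{i+1}b_i\le32\kappa_0$. Dividing the two inequalities and using the choice of $n$, we get $a_i\ge e\,a_{i+1}$. The precision must therefore fall geometrically from one interval to the next.

Finally, by (14),

$$
4N(s_0-1)\max_\ell\Pi_{\ell\ell}\ \ge\ a_1b_n\ \ge\ e^{n-1}a_nb_n\ \ge\ \frac{c_1J^2e^{n-1}}{n^2}\ \ge\ cJ^2e^{n/2}.
$$

Since $n\ge c_2J/\sqrt{\kappa_0}-1$, this proves Theorem 4. ∎

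**Remark (standard PC).** When $\Pi=I$ and $\Gamma\propto I$, we may take $T=G^{-1}$, which has norm at least $1$. For a unit vector $v$,

$$
\|G\|\ge \frac1L\sum_{k\le\ell}v\cdot\Phi_{\ell,k}v.
$$

The right-hand side has mean $(L+1)/2$ and standard deviation $O(L/\sqrt N)$. Stability gives $\|G^{-1}\|\le C$ and $\|G\|\le KL$. By (6), $\kappa$ thus has order $L^2$ with high probability when $N\gg L$, as stated in the table.
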